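\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Bin}{\mathrm{Bin}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Estimating the reproduction law of a light-tailed branching random walk without its genealogy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
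Motivated by inference for tree-indexed random variables when the tree is hidden, we ask when the entire reproduction law of a branching random walk can be recovered from unlabelled positions. We consider supercritical walks on $\R^{d}$ in which every particle has at least one child and the intensity measure has an everywhere finite Laplace transform. We construct a single estimator that is strongly consistent whenever the intensity measure is not carried by the convex hull of its atoms of mass at least one. If in addition $d \geq 2$, the displacements are not confined to a hyperplane, and the family size has finite variance, then two consecutive generations suffice for consistency in probability. On $\Z^{d}$ the condition on the atoms is exact: when it fails, two distinct laws with the given intensity produce observations with equivalent distributions. Finally, in full-dimensional finite-range lattice models with at most $K \geq 4$ children, the minimax rate from $n$ generations is $n^{-d/2}$ near every fully supported law satisfying the condition.
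\end{abstract}

\section{Introduction}
\label{section:introduction}

Branching random walks describe populations that reproduce and disperse, such as invading species, epidemics, and particle cascades. The model is specified by the law of one point process, which gives the number of children of an individual and their joint displacements. A census of such a population records where the individuals are, but it seldom records who descends from whom. In this paper, we study when the positions alone determine that law.

Let $Y=\sum_{j=1}^{L}\delta_{X_{j}}$ be a point process on $\R^{d}$ with law $P$, intensity measure $\mu$, and $1 \leq L<\infty$. Each vertex $v$ of generation $V_{k}$ has a position $x_{v}$ and an independent copy $Y_{v}$ of $Y$. Writing $\tau_{x}$ for the translation of a measure by $x$, the unlabelled positions are
\begin{equation} \label{branching_random_walk}
  Z_{0}=\delta_{0}, \qquad Z_{k+1}=\sum_{v \in V_{k+1}}\delta_{x_{v}}=\sum_{v \in V_{k}}\tau_{x_{v}}Y_{v}.
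\end{equation}
If the genealogy is observed as well, then the families $Y_{v}$ can be read off and form an independent and identically distributed (i.i.d.) sample. \citet{Francisci-2024} work in this setting. They study Lotka-Nagaev and Harris-type estimators of $\mu$ and the associated half-space depth, and they leave other sampling schemes open. Here only the measures $Z_{k}$ are observed, and the target is the whole of $P$.

The classical theory suggests that this is impossible. The generation sizes of a supercritical Galton-Watson process determine the offspring mean and variance \citep{Heyde-1974}. \citet{Lockhart-1982} proved, under mild conditions, that nothing else can be estimated consistently; see also \citet{Guttorp-1991}. The reason is that each generation is a sum of exponentially many families, and the central limit theorem erases the higher cumulants. \citet{Braunsteins-2025} recently found the same obstruction for controlled branching processes. Positive results in other models rely on richer data or on populations that stay small. \citet{Maaouia-2005} observe the offspring of each parental type separately, and \citet{Hammer-2019} identify well-separated particles of an ergodic branching diffusion observed at high frequency. In \eqref{branching_random_walk}, by contrast, exponentially many families overlap in a region of polynomial volume.

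Our first contribution is that spatial motion typically removes Lockhart's obstruction. Suppose that $\bE[L]>1$ and that the Laplace transform of $\mu$ is finite everywhere. If $\mu$ is not carried by the convex hull of its atoms of mass at least one, then $P$ can be estimated with almost sure consistency (Theorem \ref{theorem:trajectory}). This covers every such walk whose displacements have no atoms. Siblings may be arbitrarily dependent, and the estimator uses no knowledge of $P$. In dimension $d \geq 2$, if also $\bE[L^{2}]<\infty$ and $\mu$ is not carried by a hyperplane, then the two generations $Z_{n}$ and $Z_{n+1}$ already give consistency in probability (Theorem \ref{theorem:two_generations}). To our knowledge, these are the first consistency results for the full reproduction law under either sampling scheme.

The second contribution concerns sharpness for walks on $\Z^{d}$. Under the same standing assumptions, $P$ can be estimated among all laws with intensity $\mu$ if and only if the condition on the atoms holds (Theorem \ref{theorem:threshold}). This includes the borderline case of extreme atoms of mass exactly one, where the front has the unusual behavior found by \citet{Bramson-1978}. For full-dimensional finite-range models with at most $K \geq 4$ children, we also show that the minimax rate near a fully supported law satisfying the condition is $n^{-d/2}$ (Theorem \ref{theorem:rate}). Thus the effective sample size is $n^{d}$, whereas with the genealogy it grows exponentially.

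The information comes from particles of bounded half-space depth. We obtain such particles from the freezing of the Gibbs weights of the walk \citep{Derrida-1988}. This step uses the fractional moments of \citet{Kahane-1976} and follows the idea, due to \citet{Carmona-2002} and \citet{Comets-2003} for directed polymers, that a gap in the free energy forces localization. For two generations we use instead the results of \citet{Aidekon-2013} and \citet{Madaule-2017} on extremal particles. The particles we find need not be isolated, so their families remain mixed with others. We separate the contributions by deconvolving the logarithm of the Laplace functional.

Section \ref{section:main_results} defines the estimators and states the theorems, and Section \ref{section:applications} gives two applications. Section \ref{section:preliminary_results} develops the lemmas behind the estimators. The proofs follow in Sections \ref{section:proofs_of_main_results} and \ref{section:proofs_of_other_results}, and Section \ref{section:concluding_remarks} lists what remains open.

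\section{Main results}
\label{section:main_results}

Let $\mathcal{N}$ be the Polish space of non-zero finite counting measures on $\R^{d}$ with the weak topology. A \emph{reproduction law} is a probability measure $P$ on $\mathcal{N}$, and convergence of reproduction laws means weak convergence. The intensity measure of $P$ is $\mu=\mu_{P}$. We write $\nu(f)=\int f \, d\nu$ and $\nu(x)=\nu(\{x\})$, and we let
\begin{equation*}
  e_{\theta}(x) \coloneqq e^{\inp{\theta}{x}}, \qquad m(\theta) \coloneqq \mu(e_{\theta}), \qquad \Lambda(\theta) \coloneqq \log m(\theta).
\end{equation*}
Let $\Gamma_{\mu}$ be the convex hull of $\{a \in \R^{d} : \mu(a) \geq 1\}$. For finite $\mu$ it is a polytope, possibly empty. Our assumptions are as follows.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item $m(0)>1$ and $m(\theta)<\infty$ for all $\theta \in \R^{d}$. \label{H1}
\item $\mu(\R^{d} \setminus \Gamma_{\mu})>0$. \label{H2}
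\end{enumerate}
The estimators look at the population from the following points.

\begin{definition} \label{definition:exposed}
For $r \in \N$, let $\mathcal{M}_{r}$ be the set of locally finite counting measures $\eta$ on $\R^{d}$ such that $\eta(\{0\}) \geq 1$ and $\eta(e_{\theta}) \leq r$ for some $\abs{\theta} \leq r$. A point $x$ is \emph{$r$-exposed} in $Z \in \mathcal{N}$ if $\tau_{-x}Z \in \mathcal{M}_{r}$.
\end{definition}

An $r$-exposed point is an atom of $Z$ of half-space depth at most $r$, because $e_{\theta} \geq 1$ on a closed half-space through the origin. For $n \geq 2$ we form a set $I_{r}=I_{r,n}$ of pairs $(k,x)$ in one of two ways.
\begin{enumerate}[label=(\Alph*)]
\item The data are $Z_{0},\dots,Z_{n}$. For every $k<n$ such that $Z_{k}$ has an $r$-exposed point, we include $(k,x)$, where $x$ is the lexicographically first such point. \label{A}
\item The data are $Z_{n}$ and $Z_{n+1}$. We scan the $r$-exposed points $x$ of $Z_{n}$ in lexicographic order, and include $(n,x)$ if $x$ is at distance at least $\sqrt{n}$ from the points already included. \label{B}
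\end{enumerate}
Let $C_{c}^{+}$ be the set of non-negative continuous functions with compact support. For a reproduction law $Q$ and $f \in C_{c}^{+}$, define
\begin{equation*}
  T_{Q}f(x) \coloneqq -\log \int e^{-(\tau_{x}y)(f)} \, Q(dy), \qquad G_{Q}(\eta,f) \coloneqq \exp(-\eta(T_{Q}f)).
\end{equation*}
For $i=(k,x) \in I_{r}$ let $\eta_{i} \coloneqq \tau_{-x}Z_{k}$ and $\zeta_{i} \coloneqq \tau_{-x}Z_{k+1}$. With $\Sigma_{k} \coloneqq \sigma(Z_{0},\dots,Z_{k})$, the branching property gives
\begin{equation} \label{conditional_Laplace}
  \bE[e^{-\zeta_{i}(f)} \, | \, \Sigma_{k}]=G_{P}(\eta_{i},f).
\end{equation}
Fix a countable set $\{f_{j}\}_{j=1}^{\infty} \subset C_{c}^{+}$ that contains $0$ and is closed under addition, and such that every $f \in C_{c}^{+}$ is a uniform limit of members supported in a common compact set. By repeating the zero function in the enumeration, we arrange that $f_{j}(x) \leq j \, \bI_{\{\abs{x} \leq j\}}$. For $I_{r} \neq \emptyset$, the fit of $Q$ to \eqref{conditional_Laplace} is measured by
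\begin{equation} \label{contrast}
  \Delta_{r}(Q) \coloneqq \sum_{j,l=1}^{\infty}2^{-j-l}\biggl| \frac{1}{\abs{I_{r}}}\sum_{i \in I_{r}}e^{-\eta_{i}(f_{l})}\bigl(e^{-\zeta_{i}(f_{j})}-G_{Q}(\eta_{i},f_{j})\bigr)\biggr|.
\end{equation}
For $r,s \in \N$ let $\mathcal{Q}_{r,s} \coloneqq \{Q : \int e^{(r+1)\abs{x}} \, \mu_{Q}(dx) \leq s\}$. We call the pair $(r,s)$ \emph{accepted} if
\begin{equation*}
  \abs{I_{r}} \geq n^{1/4} \quad \text{and} \quad \min_{Q \in \mathcal{Q}_{r,s}}\Delta_{r}(Q) \leq 1/\log n.
\end{equation*}
Fix an enumeration of $\N^{2}$. The estimator is a minimizer of $\Delta_{r}$ over $\mathcal{Q}_{r,s}$ for the first accepted pair, or a fixed law if no pair is accepted. By Lemma \ref{lemma:continuity} below, $\Delta_{r}$ is continuous and $\mathcal{Q}_{r,s}$ is compact, so the minimizer can be chosen measurably. We denote the estimator by $\hat{P}_{n}$ in scheme \ref{A} and by $\tilde{P}_{n}$ in scheme \ref{B}.

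\begin{theorem} \label{theorem:trajectory}
Assume \ref{H1}-\ref{H2}. Then $\hat{P}_{n} \xrightarrow[]{a.s.} P$.
\end{theorem}

Theorem \ref{theorem:trajectory} averages over time. In higher dimensions one can average over directions instead, under the following assumption.
\begin{enumerate}[label=(\textbf{H\arabic*})] \setcounter{enumi}{2}
\item $d \geq 2$, $\mu$ is not carried by an affine hyperplane, and $\bE[L^{2}]<\infty$. \label{H3}
\end{enumerate}

\begin{theorem} \label{theorem:two_generations}
Assume \ref{H1}-\ref{H3}. Then the estimator $\tilde{P}_{n}$, which depends only on $n$, $Z_{n}$, and $Z_{n+1}$, satisfies $\tilde{P}_{n} \xrightarrow[]{p} P$.
\end{theorem}

We next show that \ref{H2} is necessary on the lattice, even when $\mu$ is known. Let $\mathcal{P}(\mu)$ be the set of reproduction laws with intensity $\mu$, and let $\bP_{P}$ be the distribution of $\{Z_{k}\}_{k=0}^{\infty}$ under $P$. We identify counting measures on a finite set $A$ with vectors indexed by $A$.

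\begin{theorem} \label{theorem:threshold}
Let $\mu$ be a measure on $\Z^{d}$ satisfying \ref{H1}. \\
(i) There is a sequence of estimators based on $Z_{0},\dots,Z_{n}$ that converges in probability to $P$ for every $P \in \mathcal{P}(\mu)$ if and only if \ref{H2} holds. \\
(ii) Suppose that \ref{H2} fails, so that the support $A$ of $\mu$ is finite. Let $P \in \mathcal{P}(\mu)$ have bounded family size and give positive probability to every element of $\{1,\dots,2d+6\}^{A}$. Then there is $Q \in \mathcal{P}(\mu)$, with a different family size distribution, such that $\bP_{P}$ and $\bP_{Q}$ are mutually absolutely continuous.
\end{theorem}

Our last result gives the rate. Let $A \subset \Z^{d}$ be finite and not contained in an affine hyperplane, let $K \geq 4$, and let $\mathcal{Y}$ be the finite set of counting measures on $A$ with total mass in $\{1,\dots,K\}$. We regard laws on $\mathcal{Y}$ as vectors with the Euclidean norm $\norm{\cdot}$. A law with full support satisfies \ref{H1}. It satisfies \ref{H2} exactly when $\mu(a)<1$ for some vertex $a$ of the convex hull of $A$.

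Call $(k,x)$ \emph{isolated} if $Z_{k}(x)=Z_{k}(x+A-A)=1$. In this case, the restriction of $\tau_{-x}Z_{k+1}$ to $A$ is the family of the particle at $x$. Let $N_{n}$ be the number of isolated pairs with $k<n$, and let $\check{P}_{n}$ be the empirical distribution of their families (a fixed law on $\mathcal{Y}$ if $N_{n}=0$).

\begin{theorem} \label{theorem:rate}
Let $P_{0}$ have full support in $\mathcal{Y}$ and satisfy \ref{H2}. For every sufficiently small closed ball $\mathcal{O}$ of laws on $\mathcal{Y}$ centered at $P_{0}$, there are $c,C>0$ such that for all large $n$
\begin{equation*}
  c \, n^{-d} \leq \inf_{P_{n}^{\ast}} \, \sup_{P \in \mathcal{O}}\bE_{P}[\norm{P_{n}^{\ast}-P}^{2}] \leq \sup_{P \in \mathcal{O}}\bE_{P}[\norm{\check{P}_{n}-P}^{2}] \leq C n^{-d},
\end{equation*}
where the infimum is over all estimators based on $Z_{0},\dots,Z_{n}$. The lower bound already holds for estimating $P(L=1)$.
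\end{theorem}

\section{Applications}
\label{section:applications}

\subsection{Family sizes and sibling dependence}

The offspring distribution $p_{j}=P(L=j)$ is the parameter that Lockhart's theorem puts out of reach of the generation sizes. The positions determine it, together with the joint distribution of the siblings in a family of any given size.

\begin{proposition} \label{proposition:family_sizes}
Assume \ref{H1}-\ref{H2}. Almost surely, $\sum_{j=1}^{\infty}\abs{\hat{P}_{n}(L=j)-p_{j}} \to 0$, and $\hat{P}_{n}(\cdot \, | \, L=j) \to P(\cdot \, | \, L=j)$ whenever $p_{j}>0$. Moreover, if $Q \neq P$ also satisfies \ref{H1}-\ref{H2}, then $\bP_{P}$ and $\bP_{Q}$ are mutually singular.
\end{proposition}

For example, let $Y$ be a mixed binomial point process whose displacements are non-degenerate Gaussian. Then \ref{H1}-\ref{H2} reduce to $1<\bE[L]<\infty$, however small the variance of the displacements may be.

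\subsection{Nearest-neighbor walks}

On the lattice, the population must not grow too fast relative to the number of available steps.

\begin{proposition} \label{proposition:nearest_neighbor}
Let $\lambda>1$, and let $\mu$ give mass $\lambda/(2d)$ to each of the $2d$ neighbors of the origin in $\Z^{d}$. The reproduction law can be estimated consistently over $\mathcal{P}(\mu)$ from $Z_{0},\dots,Z_{n}$ if and only if $\lambda<2d$.
\end{proposition}

\section{Preliminary results}
\label{section:preliminary_results}

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on the generation or the site. Let
\begin{equation*}
  g(\theta) \coloneqq \inp{\theta}{\nabla\Lambda(\theta)}-\Lambda(\theta), \quad \text{so that} \quad \frac{d}{dt}\frac{\Lambda(tu)}{t}=\frac{g(tu)}{t^{2}}.
\end{equation*}
The first lemma is a multivariate form of the familiar criterion for the existence of a critical parameter.

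\begin{lemma} \label{lemma:freezing}
Assume \ref{H1}-\ref{H2}. Then $g(\theta)>0$ for some $\theta \in \R^{d}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:freezing}]
Take a point $x \notin \Gamma_{\mu}$ in the support of $\mu$. The vectors $u \neq 0$ with $\inp{u}{x}>\sup_{z \in \Gamma_{\mu}}\inp{u}{z}$ form a non-empty open set. By Fubini's theorem, almost every $u$ satisfies
\begin{equation*}
  (\mu \otimes \mu)(\{(y,z) : y \neq z, \ \inp{u}{y-z}=0\})=0.
\end{equation*}
Fix $u$ with both properties. The restriction of $\mu$ to any hyperplane orthogonal to $u$ is then a multiple of a Dirac measure.

Let $b \leq \infty$ be the supremum of $\inp{u}{\cdot}$ over the support of $\mu$, so that $\Lambda(tu)/t \to b$ as $t \to \infty$. We claim that $\Lambda(tu)/t<b$ for large $t$. This is clear if $b=\infty$. Otherwise, $m(tu)e^{-tb}$ converges to the mass of the hyperplane $\{\inp{u}{\cdot}=b\}$. This hyperplane misses $\Gamma_{\mu}$, so its mass is less than one, and the claim follows. Hence $\Lambda(tu)/t$ has a positive derivative at some $t>0$.
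\end{proof}

\begin{lemma} \label{lemma:frequency}
Assume \ref{H1}-\ref{H2}. In scheme \ref{A}, there is $r \in \N$ such that $\liminf_{n \to \infty}\abs{I_{r,n}}/n>0$ a.s.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:frequency}]
By Lemma \ref{lemma:freezing}, there are $\theta$, $\alpha \in (0,1)$, and $\epsilon>0$ such that $\Lambda(\alpha\theta)/\alpha \leq \Lambda(\theta)-2\epsilon$. Since $\bE[Z_{n}(e_{\theta})^{\alpha}] \leq m(\alpha\theta)^{n}$, Markov's inequality and the Borel-Cantelli lemma give
\begin{equation} \label{free_energy_gap}
  \limsup_{n \to \infty}\frac{1}{n}\log Z_{n}(e_{\theta}) \leq \Lambda(\theta)-2\epsilon \quad \text{a.s.}
\end{equation}
On the other hand,
\begin{equation*}
  \frac{Z_{k+1}(e_{\theta})}{Z_{k}(e_{\theta})}=\sum_{v \in V_{k}}w_{v}\xi_{v}, \quad \text{where } w_{v} \coloneqq \frac{e_{\theta}(x_{v})}{Z_{k}(e_{\theta})} \text{ and } \xi_{v} \coloneqq Y_{v}(e_{\theta}).
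\end{equation*}
The $\xi_{v}$ are i.i.d.\ with mean $m(\theta)$, and $b \coloneqq \bE[1/\xi_{v}] \leq m(-\theta)$ because $L \geq 1$.

For a deterministic probability vector $w$, Jensen's inequality gives $(\sum w_{v}\xi_{v})^{-1} \leq \sum w_{v}/\xi_{v}$. Hence the variables $(\sum w_{v}\xi_{v})^{-1}$ have mean at most $b$ and are uniformly integrable as $w$ varies. By truncation and Chebyshev's inequality, $\sum w_{v}\xi_{v} \to m(\theta)$ in probability as $\max w_{v} \to 0$. Thus there is an integer $r \geq \abs{\theta}$ such that
\begin{equation*}
  \bE\Bigl[\Bigl(\sum w_{v}\xi_{v}\Bigr)^{-1}\Bigr] \leq e^{\epsilon}/m(\theta) \quad \text{whenever } \max w_{v}<1/r.
\end{equation*}
Since $(\tau_{-x_{v}}Z_{k})(e_{\theta})=1/w_{v}$, this applies whenever $Z_{k}$ has no $r$-exposed point. Therefore
\begin{equation*}
  Z_{n}(e_{\theta})^{-1} \, e^{n(\Lambda(\theta)-\epsilon)} \, (b \, m(\theta))^{-\abs{I_{r,n}}}
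\end{equation*}
is a non-negative supermartingale, and it is a.s.\ bounded. Note that $b \, m(\theta) \geq 1$. Taking logarithms and using \eqref{free_energy_gap}, we obtain $\liminf_{n}\abs{I_{r,n}}\log(b \, m(\theta))/n \geq \epsilon$.
\end{proof}

We endow $\mathcal{M}_{r}$ with the vague topology. For $f \in C_{c}^{+}$ let $C_{f} \coloneqq \sup_{x}f(x)e^{(r+1)\abs{x}}$. If $Q \in \mathcal{Q}_{r,s}$, then Jensen's inequality and the triangle inequality give
\begin{equation} \label{pointwise_bound}
  0 \leq T_{Q}f(x) \leq (\tau_{x}\mu_{Q})(f) \leq sC_{f}e^{-(r+1)\abs{x}}.
\end{equation}
Every $\eta \in \mathcal{M}_{r}$ satisfies $\int e^{-r\abs{x}} \, \eta(dx) \leq r$. Hence, for all $R \geq 0$,
\begin{equation} \label{tail_bound}
  \int_{\abs{x} \geq R}(\tau_{x}\mu_{Q})(f) \, \eta(dx) \leq rsC_{f}e^{-R}.
\end{equation}

\begin{lemma} \label{lemma:continuity}
The sets $\mathcal{M}_{r}$ and $\mathcal{Q}_{r,s}$ are compact, and $(\eta,Q) \mapsto G_{Q}(\eta,f)$ is continuous on $\mathcal{M}_{r} \times \mathcal{Q}_{r,s}$ for every $f \in C_{c}^{+}$.
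\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:continuity}]
The elements of $\mathcal{M}_{r}$ have uniformly bounded mass on each ball, so $\mathcal{M}_{r}$ is relatively compact. A vague limit is a counting measure with an atom at $0$. Passing to a convergent subsequence of the corresponding $\theta$ and using Fatou's lemma, we see that the limit belongs to $\mathcal{M}_{r}$.

The function $y \mapsto \int e^{(r+1)\abs{x}} \, y(dx)$ has compact sublevel sets in $\mathcal{N}$. Hence $\mathcal{Q}_{r,s}$ is tight and closed.

Finally, $(x,y) \mapsto e^{-(\tau_{x}y)(f)}$ is bounded, positive, and continuous. So $T_{Q}f(x)$ is jointly continuous in $(x,Q)$, and the continuity of $G$ follows from the uniform tail bound \eqref{tail_bound}.
\end{proof}

The next lemma shows that the superposed offspring of one exposed configuration, finite or infinite, determine the law of a single family.

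\begin{lemma} \label{lemma:identification}
Let $P,Q \in \mathcal{Q}_{r,s}$ and $\eta \in \mathcal{M}_{r}$. If $G_{P}(\eta,f_{j})=G_{Q}(\eta,f_{j})$ for all $j$, then $P=Q$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:identification}]
By \eqref{pointwise_bound} and dominated convergence, the equality extends to all of $C_{c}^{+}$. Fix $f \in C_{c}^{+}$ and apply it to the translates $f(z+\cdot)$. This gives
\begin{equation*}
  \int (T_{P}f-T_{Q}f)(x+z) \, \eta(dx)=0 \quad \text{for all } z \in \R^{d}.
\end{equation*}
Choose $\abs{\theta} \leq r$ with $\eta(e_{\theta}) \leq r$. Let $w(dx) \coloneqq e_{\theta}(x) \, \eta(dx)$ and $h \coloneqq (T_{P}f-T_{Q}f) \, e_{-\theta}$. Then $w$ is a non-zero finite measure, $h$ is continuous, $\abs{h(x)} \leq sC_{f}e^{-\abs{x}}$, and $\int h(x+z) \, w(dx)=0$ for all $z$.

Taking Fourier transforms yields $\hat{h}(t)\hat{w}(-t)=0$. Since $\hat{w}(0)>0$, the function $\hat{h}$ vanishes near the origin. It is real analytic on $\R^{d}$ because $h$ decays exponentially. Hence $h=0$. In particular $T_{P}f(0)=T_{Q}f(0)$, so $P$ and $Q$ have the same Laplace functional.
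\end{proof}

We now reduce consistency to two probability estimates. In either scheme, define the event
\begin{equation*}
  B_{r,n} \coloneqq \{\abs{I_{r,n}} \geq n^{1/4} \text{ and } \Delta_{r}(P)>1/\log n\}.
\end{equation*}

\begin{lemma} \label{lemma:criterion}
Assume \ref{H1}. Let $O$ be an open neighborhood of $P$ and let $r_{0} \in \N$. There are $r_{1},n_{0} \in \N$ such that, for $n \geq n_{0}$, the estimator belongs to $O$ on the event $\{\abs{I_{r_{0},n}} \geq n^{1/4}\} \setminus \bigcup_{r \leq r_{1}}B_{r,n}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:criterion}]
Fix $(r,s)$. For $Q \in \mathcal{Q}_{r,s}$ and a probability measure $\nu$ on $\mathcal{M}_{r}$, let
\begin{equation*}
  \Phi(\nu,Q) \coloneqq \sum_{j,l=1}^{\infty}2^{-j-l}\biggl| \int e^{-\eta(f_{l})}\bigl(G_{P}(\eta,f_{j})-G_{Q}(\eta,f_{j})\bigr) \, \nu(d\eta)\biggr|.
\end{equation*}
By \ref{H1}, $P \in \mathcal{Q}_{r,s'}$ for some $s' \geq s$. So $\Phi$ is continuous by Lemma \ref{lemma:continuity}.

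The functions $\eta \mapsto e^{-\eta(f_{l})}$ span an algebra that contains the constants and separates points. By the Stone-Weierstrass theorem, this algebra is dense in $C(\mathcal{M}_{r})$. Thus $\Phi(\nu,Q)=0$ implies that $G_{P}(\eta,f_{j})=G_{Q}(\eta,f_{j})$ for all $j$ and $\nu$-almost all $\eta$, and then $Q=P$ by Lemma \ref{lemma:identification}. By compactness, there is $\delta_{r,s}>0$ such that $\Phi(\nu,Q) \geq \delta_{r,s}$ for all $\nu$ and all $Q \in \mathcal{Q}_{r,s} \setminus O$.

Choose $s_{0}$ with $P \in \mathcal{Q}_{r_{0},s_{0}}$. Let $\mathcal{R}$ be the finite set of pairs up to and including $(r_{0},s_{0})$ in the enumeration, and let $r_{1}$ be their largest first coordinate. On the stated event $(r_{0},s_{0})$ is accepted, so the first accepted pair $(r,s)$ lies in $\mathcal{R}$. If $Q$ is the estimator and $\nu$ is the empirical distribution of $\{\eta_{i}\}_{i \in I_{r}}$, then
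\begin{equation*}
  \Phi(\nu,Q) \leq \Delta_{r}(Q)+\Delta_{r}(P) \leq 2/\log n.
\end{equation*}
For large $n$ this is smaller than $\min_{\mathcal{R}}\delta_{r,s}$, and hence $Q \in O$.
\end{proof}

\section{Proofs of main results}
\label{section:proofs_of_main_results}

\begin{proof}[Proof of Theorem \ref{theorem:trajectory}]
Fix $r,j,l$, and let $M_{n}$ be the sum over $i \in I_{r,n}$ in \eqref{contrast} with $Q=P$. By \eqref{conditional_Laplace}, $M_{n}$ is a martingale. Its increments are bounded by one, and they vanish at the predictable times when no point is selected. By Hoeffding's lemma, $\exp(\pm\epsilon M_{n}-\epsilon^{2}\abs{I_{r,n}}/2)$ are supermartingales for each $\epsilon>0$. Therefore
\begin{equation*}
  \bP(\abs{M_{n}} \geq \epsilon\abs{I_{r,n}}, \ \abs{I_{r,n}} \geq n^{1/4}) \leq 2\exp(-\epsilon^{2}n^{1/4}/2).
\end{equation*}
The terms of \eqref{contrast} with $\max(j,l)>n$ contribute at most $2^{1-n}$. Taking $\epsilon=1/(2\log n)$ and a union bound over $j,l \leq n$, we obtain $\sum_{n}\bP(B_{r,n})<\infty$ for every $r$. The theorem now follows from the Borel-Cantelli lemma and Lemmas \ref{lemma:frequency} and \ref{lemma:criterion}.
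\end{proof}

\noindent For Theorem \ref{theorem:two_generations} we use two known results. Consider a supercritical non-lattice branching random walk on $\R$ that never dies out and has positions $y_{v}$. Suppose that
\begin{equation} \label{boundary_case}
  \bE\Bigl[\sum_{v \in V_{1}}e^{-y_{v}}\Bigr]=1, \quad \bE\Bigl[\sum_{v \in V_{1}}y_{v}e^{-y_{v}}\Bigr]=0, \quad \bE\Bigl[\sum_{v \in V_{1}}y_{v}^{2}e^{-y_{v}}\Bigr]<\infty.
\end{equation}
Suppose also that $W(\log_{+}W)^{2}$ and $W'\log_{+}W'$ are integrable, where $W=\sum_{v \in V_{1}}e^{-y_{v}}$ and $W'=\sum_{v \in V_{1}}(y_{v})_{+}e^{-y_{v}}$. Then the sequences
\begin{equation} \label{tightness}
  \min_{v \in V_{n}}y_{v}-\frac{3}{2}\log n \quad \text{and} \quad n^{3}\sum_{v \in V_{n}}e^{-2y_{v}}
\end{equation}
are tight. The first statement follows from Theorem 1.1 of \citet{Aidekon-2013}. The second follows from Proposition 2.1 of \citet{Madaule-2017} with $\beta=2$ (numbering as in the arXiv version).

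\begin{lemma} \label{lemma:directions}
Assume \ref{H1}-\ref{H3}. In scheme \ref{B}, $\lim_{r \to \infty}\limsup_{n \to \infty}\bP(\abs{I_{r,n}}<n^{1/4})=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:directions}]
By \ref{H3}, $\nabla^{2}\Lambda$ is positive definite, so $\inp{\theta}{\nabla g(\theta)}=\inp{\theta}{\nabla^{2}\Lambda(\theta)\theta}>0$ for $\theta \neq 0$. Also $g(0)<0$, and hence $g$ has a zero by Lemma \ref{lemma:freezing}. The implicit function theorem gives a non-empty open set $S \subset S^{d-1}$ and a smooth positive function $t$ on $S$ such that $\theta_{u} \coloneqq t(u)u$ satisfies $g(\theta_{u})=0$. The map $\gamma(u) \coloneqq \nabla\Lambda(\theta_{u})$ is an immersion. After shrinking $S$, we have
\begin{equation} \label{immersion}
  \abs{\gamma(u)-\gamma(u')} \geq c\abs{u-u'} \quad \text{for all } u,u' \in S.
\end{equation}

For $u \in S$ and $v \in V_{n}$, let $y_{v} \coloneqq n\Lambda(\theta_{u})-\inp{\theta_{u}}{x_{v}}$. This walk satisfies \eqref{boundary_case}. The support of $\mu$ contains three non-collinear points $a_{0},a_{1},a_{2}$. For almost every $u$ the ratio $\inp{u}{a_{1}-a_{0}}/\inp{u}{a_{2}-a_{0}}$ is irrational, and the walk is then non-lattice. Moreover, $W' \leq L$ and
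\begin{equation*}
  \bE[W^{3/2}] \leq \bE\Bigl[\sum_{v \in V_{1}}L^{1/2}e^{-3y_{v}/2}\Bigr] \leq \bE[L^{2}]^{1/2} \, \bE\Bigl[\sum_{v \in V_{1}}e^{-3y_{v}}\Bigr]^{1/2}<\infty.
\end{equation*}
Thus the sequences \eqref{tightness} are tight for almost every $u \in S$.

Fix such a $u$. Let $\xi_{n}(u)$ be the position of a vertex of $V_{n}$ minimizing $y_{v}$, with ties broken lexicographically. Then
\begin{equation*}
  (\tau_{-\xi_{n}(u)}Z_{n})(e_{2\theta_{u}})=\exp\Bigl(2\min_{v \in V_{n}}y_{v}\Bigr)\sum_{v \in V_{n}}e^{-2y_{v}}
\end{equation*}
is tight. To locate $\xi_{n}(u)$, let $R_{n}$ be the random walk with step distribution $e_{\theta_{u}}(x) \, \mu(dx)/m(\theta_{u})$, whose mean is $\gamma(u)$. Since $\bE[Z_{n}]=\mu^{\ast n}$, the expected number of $v \in V_{n}$ with $y_{v} \leq n^{1/4}$ and $\abs{x_{v}-n\gamma(u)}>n^{2/3}$ is at most
\begin{equation*}
  e^{n^{1/4}} \, \bP(\abs{R_{n}-n\gamma(u)}>n^{2/3}) \leq C\exp(n^{1/4}-cn^{1/3}),
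\end{equation*}
by Chernoff's bound. Let $S_{r,n}$ be the set of $u \in S$ such that $\xi_{n}(u)$ is $r$-exposed in $Z_{n}$ and $\abs{\xi_{n}(u)-n\gamma(u)} \leq n^{2/3}$. We have shown that
\begin{equation*}
  \lim_{r \to \infty}\limsup_{n \to \infty}\bP(u \notin S_{r,n})=0 \quad \text{for almost every } u \in S.
\end{equation*}
Let $\sigma$ be the surface measure. Fubini's theorem, Fatou's lemma, and Markov's inequality yield $\lim_{r}\limsup_{n}\bP(\sigma(S_{r,n})<\sigma(S)/2)=0$.

Every $r$-exposed point is within $\sqrt{n}$ of a selected point. Hence, for $u \in S_{r,n}$, some selected point is within $2n^{2/3}$ of $n\gamma(u)$. By \eqref{immersion}, one selected point can serve in this way only a set of directions of measure $O(n^{-(d-1)/3})$. So $\sigma(S_{r,n}) \geq \sigma(S)/2$ implies $\abs{I_{r,n}} \geq cn^{(d-1)/3}$, which exceeds $n^{1/4}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:two_generations}]
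By Lemmas \ref{lemma:criterion} and \ref{lemma:directions}, it suffices to show that $\bP(B_{r,n}) \to 0$ for every $r$. Choose $s$ with $P \in \mathcal{Q}_{r,s}$. For $i=(n,x) \in I_{r}$, let $\zeta_{i}'$ be the part of $\zeta_{i}$ whose parents are at distance less than $\sqrt{n}/2$ from $x$. These sets of parents are disjoint, so the $\zeta_{i}'$ are independent given $\Sigma_{n}$. By \eqref{tail_bound},
\begin{equation*}
  \bE[\abs{e^{-\zeta_{i}(f_{j})}-e^{-\zeta_{i}'(f_{j})}} \, | \, \Sigma_{n}] \leq \epsilon_{j,n} \coloneqq rs \, je^{(r+1)j}e^{-\sqrt{n}/2}.
\end{equation*}
Therefore, for $Q=P$, the absolute value in \eqref{contrast} has conditional expectation at most $\abs{I_{r}}^{-1/2}+2\min(1,\epsilon_{j,n})$. Splitting the sum over $j$ at $n^{1/4}$, we obtain
\begin{equation*}
  \bE[\Delta_{r}(P) \, \bI_{\{\abs{I_{r}} \geq n^{1/4}\}}]=O(n^{-1/8}).
\end{equation*}
Markov's inequality completes the proof.
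\end{proof}

\noindent We now turn to the lattice. We write $kA$ for the sumset $A+\dots+A$ with $k$ terms, and $0A=\{0\}$. A \emph{vertex} of $A$ is an extreme point of its convex hull. When \ref{H2} fails, single sites may still carry few particles. The next lemma shows that every particle nevertheless has many neighbors.

\begin{lemma} \label{lemma:crowding}
Suppose that $\mu$ has finite support $A \subset \Z^{d}$, that $m(0)>1$, and that $L \leq K$ for a constant $K$. Suppose also that $\mu(a) \geq 1$ and $\bV[Y(a)]>0$ for every vertex $a$ of $A$. Then a.s., for all large $k$,
\begin{equation*}
  Z_{k}(x+A-A) \geq k \quad \text{for every } x \text{ with } Z_{k}(x) \geq 1.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:crowding}]
Every point of $A$ is a rational convex combination of vertices. So there is $D \in \N$ such that, for each $b \in A$, the point $Db$ is a sum of $D$ vertices. A sum of at least $\ell \coloneqq D\abs{A}$ elements of $A$ repeats some element $D$ times. Hence
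\begin{equation} \label{vertex_step}
  jA=\bigcup_{a \text{ vertex}}(a+(j-1)A) \quad \text{for } j \geq \ell.
\end{equation}
Fix a large $k$ and $x \in kA$, and let $t \coloneqq k-\ell$. For $s \leq k$ define the backward cones
\begin{equation*}
  \mathcal{C}_{s} \coloneqq x-(k-s)A \quad \text{and} \quad \mathcal{C}_{s}' \coloneqq x+A-(k+1-s)A \supset \mathcal{C}_{s},
\end{equation*}
and let $\beta_{s} \coloneqq Z_{s}(\mathcal{C}_{s})$ and $\beta_{s}' \coloneqq Z_{s}(\mathcal{C}_{s}')$. Then $\beta_{k}'=Z_{k}(x+A-A)$, and $Z_{k}(x) \geq 1$ implies $\beta_{s} \geq 1$ for all $s \leq k$. By \eqref{vertex_step}, if $s<t$ then from each point of $\mathcal{C}_{s}$ some vertex step leads to $\mathcal{C}_{s+1}$, and likewise for the cones $\mathcal{C}_{s}'$. In addition, $\mathcal{C}_{s}+A \subset \mathcal{C}_{s+1}'$.

We first show that the smaller cone accumulates many particles if it is never empty. Let $s<t$. Given $\Sigma_{s}$, we have $\beta_{s+1} \geq T$, where $T$ is a sum of $\beta_{s}$ independent variables $Y_{v}(a_{v})/\mu(a_{v})$ and each $a_{v}$ is a vertex. Thus $T \leq K\beta_{s}$, its conditional mean is $\beta_{s}$, and its conditional variance lies between $c\beta_{s}$ and $C\beta_{s}$. The function $\psi(z) \coloneqq 1+\exp(-z^{3/2})$ is decreasing and continuously differentiable on $[0,\infty)$, and for $z>0$
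\begin{equation*}
  \psi''(z)=\Bigl(\frac{9}{4}z-\frac{3}{4}z^{-1/2}\Bigr)\exp(-z^{3/2}) \leq C-cz^{-1/2}.
\end{equation*}
Let $R \coloneqq t^{3/5}$. Taylor's formula on $[0,K\beta_{s}/R]$ gives
\begin{equation*}
  \bE[\psi(\beta_{s+1}/R) \, | \, \Sigma_{s}] \leq \psi(\beta_{s}/R)+CR^{-2}\beta_{s}-cR^{-3/2}\beta_{s}^{1/2}.
\end{equation*}
Since $1 \leq \psi \leq 2$, the process $\psi(\beta_{s}/R)\exp\bigl(\sum_{i<s}(cR^{-3/2}\beta_{i}^{1/2}-CR^{-2}\beta_{i})\bigr)$, $s \leq t$, is a supermartingale for suitable $c$ and $C$. Hence
\begin{equation} \label{small_cone}
  \bP\Bigl(Z_{k}(x) \geq 1, \ \sum_{s<t}\beta_{s} \leq t^{6/5}\Bigr) \leq C\exp(-ct^{1/10}).
\end{equation}

Next, these particles feed the larger cone. Count all children of the particles in $\mathcal{C}_{s}$. For the other particles in $\mathcal{C}_{s}'$, count only the children born by a suitable vertex step. Then $\beta_{s+1}'$ dominates a sum of $\beta_{s}'$ conditionally independent variables in $[0,K]$ whose total mean is at least $\beta_{s}'+(m(0)-1)\beta_{s}$. For $\lambda>0$ this gives
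\begin{equation*}
  \bE[e^{-\lambda\beta_{s+1}'} \, | \, \Sigma_{s}] \leq \exp\bigl(-(\lambda-K^{2}\lambda^{2}/2)\beta_{s}'-\lambda(m(0)-1)\beta_{s}\bigr).
\end{equation*}
The numbers $\lambda_{s} \coloneqq 1/(K^{2}(2t-s))$ satisfy $\lambda_{s+1}-K^{2}\lambda_{s+1}^{2}/2 \geq \lambda_{s}$ for $s<t$. So $\exp(-\lambda_{s}\beta_{s}'+\lambda_{0}(m(0)-1)\sum_{i<s}\beta_{i})$, $s \leq t$, is a supermartingale, and
\begin{equation} \label{large_cone}
  \bP\Bigl(\beta_{t}' \leq t^{11/10}, \ \sum_{s<t}\beta_{s}>t^{6/5}\Bigr) \leq \exp(t^{1/10}-ct^{1/5}).
\end{equation}

Finally, each particle in $\mathcal{C}_{t}'$ at time $t$ has a descendant in $\mathcal{C}_{k}'$ at time $k$, independently and with probability at least $\min_{b \in A}\bP(Y(b) \geq 1)^{\ell}$. By Chernoff's bound, $\bP(\beta_{t}'>t^{11/10}, \ \beta_{k}'<k) \leq Ce^{-ck}$. Together with \eqref{small_cone} and \eqref{large_cone}, this yields
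\begin{equation*}
  \bP(Z_{k}(x) \geq 1, \ Z_{k}(x+A-A)<k) \leq C\exp(-ck^{1/10}).
\end{equation*}
We sum over the $O(k^{d})$ points of $kA$ and apply the Borel-Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:threshold}]
We begin with (ii). As \ref{H2} fails, the convex hull of $A$ is $\Gamma_{\mu}$, so every vertex of $A$ has mass at least one. Let $q \coloneqq 2d+5$ and define the measures
\begin{equation*}
  u \coloneqq \delta_{1} \ast \Bigl(\frac{\delta_{1}+\delta_{0}}{2}\Bigr)^{\ast q} \quad \text{and} \quad h \coloneqq \delta_{1} \ast \Bigl(\frac{\delta_{1}-\delta_{0}}{2}\Bigr)^{\ast q}
\end{equation*}
on $\{1,\dots,q+1\}$. Let $U \coloneqq u^{\otimes A}$ and $H \coloneqq h^{\otimes A}$, so that $\abs{H}=U$. Choose $\epsilon>0$ with $P \geq 2\epsilon U$, and set $Q \coloneqq P+\epsilon H$.

Since $h$ annihilates polynomials of degree less than $q$, we have $Q \in \mathcal{P}(\mu)$. The image of $H$ under the total mass is $h^{\ast\abs{A}} \neq 0$, so $P$ and $Q$ have different family size distributions. They have the same support, and both dominate $\epsilon U$. In particular, Lemma \ref{lemma:crowding} applies to both, and $\bP_{P}$ and $\bP_{Q}$ are equivalent on each $\Sigma_{k}$.

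Let $\Pi_{P}(z)$ and $\Pi_{Q}(z)$ be the distributions of $Z_{k+1}$ given $Z_{k}=z$, and let $\norm{\cdot}_{1}$ be the total variation norm. We claim that
\begin{equation} \label{one_step}
  \norm{\Pi_{P}(z)-\Pi_{Q}(z)}_{1} \leq C\sum_{x : z(x) \geq 1}z(x+A-A)^{1-q/2}.
\end{equation}
As in Lindeberg's method, we change the law from $P$ to $Q$ for one particle at a time. Suppose that the current particle is at $x$. Choose $b \in A$ such that
\begin{equation*}
  N \coloneqq z(x+b-A) \geq z(x+A-A)/\abs{A},
\end{equation*}
and note that $x \in x+b-A$. Each of the other $N-1$ particles in $x+b-A$ has a law that is a mixture giving weight $\epsilon$ to $U$. Condition on the set of those that use $U$, whose size is $M \sim \Bin(N-1,\epsilon)$. Because $U$ is a product measure, they send $M+\Bin(qM,1/2)$ children to $x+b$, independently of all other children.

The change in distribution is therefore a convolution with the factor $h \ast \Bin(qM,1/2)$ in the coordinate $x+b$, and its other factors have norm at most one. Now
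\begin{equation*}
  \norm{h \ast \Bin(qM,1/2)}_{1} \leq \Bigl\lVert \frac{\delta_{1}-\delta_{0}}{2} \ast \Bin(M,1/2) \Bigr\rVert_{1}^{q} \leq C(M+1)^{-q/2},
\end{equation*}
since by unimodality the norm in the middle equals the largest binomial probability. By Chernoff's bound, $\bE[(M+1)^{-q/2}] \leq CN^{-q/2}$. There are $z(x) \leq N$ particles at $x$, and \eqref{one_step} follows.

By Lemma \ref{lemma:crowding}, the right-hand side of \eqref{one_step} at $z=Z_{k}$ is $O(k^{d+1-q/2})=O(k^{-3/2})$ a.s., under both $\bP_{P}$ and $\bP_{Q}$. We use the Kabanov-Liptser-Shiryaev criterion \citep[Chapter VII, Section 6]{Shiryaev-1996}. It states that a measure that is locally absolutely continuous with respect to a second one is absolutely continuous if and only if, a.s.\ under the first measure, the squared Hellinger distances between the one-step conditional distributions are summable. The squared Hellinger distance is bounded by the total variation norm. Applying the criterion in both directions proves (ii).

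We turn to (i). Sufficiency is contained in Theorem \ref{theorem:trajectory}. Suppose that \ref{H2} fails. For small $\delta>0$, the measure $(\mu-\delta\mu_{U})/(1-\delta)$ is positive and has total mass greater than one. It is thus the intensity of a mixed binomial law $P'$ on $\mathcal{N}$ with bounded family size. The law $P=\delta U+(1-\delta)P'$ satisfies the hypotheses of (ii). Any estimator converging to $P$ in $\bP_{P}$-probability then also converges to $P \neq Q$ in $\bP_{Q}$-probability.
\end{proof}

\noindent It remains to prove Theorem \ref{theorem:rate}. We first fix the ball $\mathcal{O}$. Under $P_{0}$, let $a$ be a vertex of $A$ with $\mu(a)<1$. If $\inp{u}{\cdot}$ is maximized over $A$ only at $a$, then $m(tu)e^{-t\inp{u}{a}} \to \mu(a)$. So there is $\theta$ with $\Lambda(\theta)<\inp{\theta}{a}$. For a large integer $\ell$, the point $w^{\ast} \coloneqq (\ell-\abs{A})a+\sum_{b \in A}b$ satisfies
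\begin{equation} \label{fast_direction}
  \inp{\theta}{w^{\ast}}>\ell\Lambda(\theta)+1 \quad \text{and} \quad w^{\ast}+A-A \subset \ell A.
\end{equation}
The largest atom of $\mu^{\ast(\ell-1)}$ has mass at least $c \, m(0)^{\ell-1}\ell^{-d}$. Adding $d+1$ affinely independent points of $A$ to its location, we obtain, for large $\ell$, affinely independent points $w_{0},\dots,w_{d}$ with
\begin{equation} \label{slow_directions}
  \mu^{\ast\ell}(w_{i})>2, \quad i=0,\dots,d.
\end{equation}
Fix such an $\ell$. Take $\mathcal{O}$ so small that, for some $p>0$, every $P \in \mathcal{O}$ satisfies \eqref{fast_direction}, \eqref{slow_directions}, and $P(y) \geq p$ for all $y \in \mathcal{Y}$. All constants below are uniform over $\mathcal{O}$. Let
\begin{equation*}
  J_{n} \coloneqq \sum_{k<n} \ \sum_{x : Z_{k}(x) \geq 1}\frac{1}{Z_{k}(x)},
\end{equation*}
and note that $N_{n} \leq J_{n}$.

\begin{lemma} \label{lemma:sparse_sites}
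For all $P \in \mathcal{O}$ and all large $n$: (i) $\bE[J_{n}] \leq Cn^{d}$, and (ii) $\bP(N_{n}<cn^{d}) \leq Cn^{-d}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:sparse_sites}]
For (i), fix $0 \leq k<\ell$ and $x \in \Z^{d}$, and let $\beta_{j} \coloneqq Z_{k+j\ell}(x+jw_{0})$. Given $\Sigma_{k+j\ell}$, the variable $\beta_{j+1}$ dominates a sum of $\beta_{j}$ i.i.d.\ non-negative variables with mean at least $2$ and variance at most $K^{2\ell}$. Put $D \coloneqq 2K^{2\ell}$. Any square integrable variable $X \geq D$ satisfies
\begin{equation*}
  \bE\Bigl[\frac{1}{X}\Bigr]=\frac{1}{\bE[X]}+\bE\Bigl[\frac{(X-\bE[X])^{2}}{X \, \bE[X]^{2}}\Bigr] \leq \frac{1}{\bE[X]}+\frac{\bV[X]}{D \, \bE[X]^{2}}.
\end{equation*}
It follows that
\begin{equation*}
  \bE\Bigl[\frac{1}{\beta_{j+1}+D} \, \Big| \, \Sigma_{k+j\ell}\Bigr] \leq \frac{1}{2\beta_{j}+D}+\frac{\beta_{j}}{2(2\beta_{j}+D)^{2}} \leq \frac{1}{\beta_{j}+D}-\frac{\beta_{j}}{2(2\beta_{j}+D)^{2}}.
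\end{equation*}
Summing over $j$ gives $\sum_{j}\bE[\beta_{j}^{-1}\bI_{\{\beta_{j} \geq 1\}}] \leq C$. The set $\{(k,x) : k<n, \ x \in kA\}$ is covered by $O(n^{d})$ such space-time lines, which proves (i).

For (ii), we show that many space-time lines leave the population, and that each exit has a chance of leaving an isolated particle. Let $j^{\ast} \coloneqq \lfloor(n-1)/\ell\rfloor$ and $i \coloneqq \lfloor\kappa n\rfloor$, where $\kappa \in (0,1/(4\ell))$ is chosen below.

By Jensen's inequality, $\bE[1/\abs{V_{k}}] \leq \bE[1/L]^{k} \leq (1-p/2)^{k}$. So, except with probability $Ce^{-cn}$, some site $x_{0}$ holds at least $n$ particles at time $i\ell$. By \eqref{slow_directions} and Hoeffding's inequality, if $Z_{k}(x) \geq n$, then each of the sites $x+w_{0},\dots,x+w_{d}$ holds at least $n$ particles at time $k+\ell$, except with conditional probability $Ce^{-cn}$. We take a union bound over polynomially many pairs $(k,x)$. Except with probability $Ce^{-cn}$, all sites of $x_{0}+i\{w_{0},\dots,w_{d}\}$ are then occupied at time $2i\ell$. There are $\binom{i+d}{d} \geq c_{1}n^{d}$ such sites.

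For $x \in 2i\ell A$, let $x^{(j)} \coloneqq x+(j-2i)w^{\ast}$. By \eqref{fast_direction},
\begin{equation*}
  \bE[Z_{j^{\ast}\ell}(x^{(j^{\ast})}+A-A)] \leq C\exp\bigl(j^{\ast}\ell\Lambda(\theta)-\inp{\theta}{x^{(j^{\ast})}}\bigr) \leq C\exp(-j^{\ast}+Ci),
\end{equation*}
where $C$ does not depend on $\kappa$. Choose $\kappa$ so that the bound is exponentially small in $n$. Except with probability $Ce^{-cn}$, all these windows are then empty at time $j^{\ast}\ell$. For $0 \leq j<j^{\ast}$ and $x \in \Z^{d}$, define
\begin{align*}
  E_{j,x} &\coloneqq \{Z_{j\ell}(x+A-A) \geq 1, \ Z_{(j+1)\ell}(x+w^{\ast}+A-A)=0\}, \\
  F_{j,x} &\coloneqq \{((j+1)\ell,x+w^{\ast}) \text{ is isolated}\}.
\end{align*}
Let $\mathcal{E}$ and $\mathcal{F}$ be the numbers of these events that occur, so that $\mathcal{F} \leq N_{n}$. Each line whose window is occupied at step $2i$ and empty at step $j^{\ast}$ contributes to $\mathcal{E}$, and distinct lines are disjoint. Hence
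\begin{equation} \label{many_exits}
  \bP(\mathcal{E}<c_{1}n^{d}) \leq Ce^{-cn}.
\end{equation}

Suppose that a particle lies in $x+A-A$ at time $j\ell$. By \eqref{fast_direction}, with probability at least $p^{\ell}$ it has exactly one descendant $\ell$ generations later, located at $x+w^{\ast}$. Independently, the other particles have no descendant in $x+w^{\ast}+A-A$ at that time with probability at least $\bP(E_{j,x} \, | \, \Sigma_{j\ell})$. Therefore
\begin{equation*}
  \bP(F_{j,x} \, | \, \Sigma_{j\ell}) \geq p^{\ell} \, \bP(E_{j,x} \, | \, \Sigma_{j\ell}).
\end{equation*}
Let $\bar{\mathcal{E}}$ and $\bar{\mathcal{F}}$ be the sums of these conditional probabilities over $j$ and $x$. Then $\bar{\mathcal{F}} \geq p^{\ell}\bar{\mathcal{E}}$, and by (i) both have expectation $O(n^{d})$.

Given $\Sigma_{j\ell}$, the events $E_{j,x}$ and $F_{j,x}$ depend only on the descendants of particles within a bounded distance of $x$. So the conditional variance of $\sum_{x}\bI_{E_{j,x}}$ is at most $C$ times its conditional mean, and the same holds for the $F_{j,x}$. By orthogonality of martingale increments,
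\begin{equation*}
  \bE[(\mathcal{E}-\bar{\mathcal{E}})^{2}]+\bE[(\mathcal{F}-\bar{\mathcal{F}})^{2}] \leq Cn^{d}.
\end{equation*}
Since $N_{n} \geq p^{\ell}\mathcal{E}-\abs{\mathcal{E}-\bar{\mathcal{E}}}-\abs{\mathcal{F}-\bar{\mathcal{F}}}$, part (ii) follows from \eqref{many_exits} and Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:rate}]
Whether $(k,x)$ is isolated is determined by $Z_{k}$. Given $\Sigma_{k}$, the families of the isolated particles are i.i.d.\ with law $P$. Thus $N_{n}(\check{P}_{n}-P)$ is a martingale whose squared norm has expectation at most $\bE[N_{n}]$. By Lemma \ref{lemma:sparse_sites},
\begin{equation*}
  \bE[\norm{\check{P}_{n}-P}^{2}] \leq \frac{\bE[N_{n}]}{(cn^{d})^{2}}+2 \, \bP(N_{n}<cn^{d}) \leq Cn^{-d}.
\end{equation*}

For the lower bound, fix $b \in A$ and $0 \leq \delta \leq 1/2$. Let three signs $\sigma_{1},\sigma_{2},\sigma_{3}$ have density $1+\delta\sigma_{1}\sigma_{2}\sigma_{3}$ with respect to the uniform distribution. Let $U_{\delta}$ be the law of the family consisting of $1+\abs{\{i : \sigma_{i}=1\}}$ children at $b$. Write $P_{0}=pU_{0}+(1-p)P'$ and set $P_{\delta} \coloneqq pU_{\delta}+(1-p)P'$. Then $P_{\delta} \in \mathcal{O}$ for small $\delta$, and
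\begin{equation} \label{separation}
  P_{0}(L=1)-P_{\delta}(L=1)=p\delta/8.
\end{equation}
Let $M \geq 1$. The density of $U_{\delta}^{\ast M}$ with respect to $U_{0}^{\ast M}$ is the average of $\prod_{i=1}^{M}(1+\delta\sigma_{i,1}\sigma_{i,2}\sigma_{i,3})$ over all permutations of the $3M$ signs. In this average, every product of $3j$ distinct signs has coefficient $\delta^{j}\binom{M}{j}/\binom{3M}{3j}$. These products are orthonormal, and $\binom{3M}{3j} \geq \binom{M}{j}^{3}$. Bounding the Kullback-Leibler divergence by the chi-square divergence, we get
\begin{equation*}
  \mathrm{KL}(U_{\delta}^{\ast M} \, \| \, U_{0}^{\ast M}) \leq \sum_{j=1}^{M}\delta^{2j}\frac{\binom{M}{j}^{2}}{\binom{3M}{3j}} \leq \sum_{j=1}^{M}\frac{\delta^{2j}}{\binom{M}{j}} \leq \frac{3\delta^{2}}{M}.
\end{equation*}
Among $N$ families, the number using the first component of the mixture is $M \sim \Bin(N,p)$. Convexity and the data processing inequality yield
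\begin{equation*}
  \mathrm{KL}(P_{\delta}^{\ast N} \, \| \, P_{0}^{\ast N}) \leq 6\delta^{2} \, \bE\Bigl[\frac{1}{M+1}\Bigr] \leq \frac{6\delta^{2}}{pN}.
\end{equation*}
Given $Z_{k}$, the offspring of different sites are independent, and $Z_{k+1}$ is a function of them. By the chain rule and Lemma \ref{lemma:sparse_sites} (i), the divergence between the distributions of $(Z_{0},\dots,Z_{n})$ under $P_{\delta}$ and $P_{0}$ is at most
\begin{equation*}
  \frac{6\delta^{2}}{p} \, \bE_{P_{\delta}}[J_{n}] \leq C\delta^{2}n^{d}.
\end{equation*}
For $\delta=cn^{-d/2}$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point method \citep[Chapter 2]{Tsybakov-2009} and \eqref{separation} give the lower bound for $P(L=1)$. As this is a linear function of the vector $P$, the lower bound for $P$ follows.
\end{proof}

\section{Proofs of other results}
\label{section:proofs_of_other_results}

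\begin{proof}[Proof of Proposition \ref{proposition:family_sizes}]
The sets $\{L=j\}$ are open and closed in $\mathcal{N}$. By Theorem \ref{theorem:trajectory}, the restrictions of $\hat{P}_{n}$ to these sets converge weakly to those of $P$, almost surely. This gives the convergence of the conditional laws and of each $\hat{P}_{n}(L=j)$, and Scheff\'e's lemma gives the convergence of the sum. Finally, the event $\{\hat{P}_{n} \to P\}$ has probability one under $\bP_{P}$ and zero under $\bP_{Q}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:nearest_neighbor}]
If $\lambda<2d$, then $\Gamma_{\mu}$ is empty. If $\lambda \geq 2d$, then $\Gamma_{\mu}$ contains the support of $\mu$. Now apply Theorem \ref{theorem:threshold} (i).
\end{proof}

\section{Concluding remarks}
\label{section:concluding_remarks}

Under \ref{H1}-\ref{H2}, losing the genealogy of a branching random walk does not prevent consistent estimation of its reproduction law, and on the lattice \ref{H2} is the exact condition for this. In the models of Theorem \ref{theorem:rate}, the cost is an effective sample size of $n^{d}$.

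We have proved the necessity of \ref{H2} only on $\Z^{d}$, and rates only for the finite models of Theorem \ref{theorem:rate}. The estimators $\hat{P}_{n}$ and $\tilde{P}_{n}$ are designed for generality, and we make no claim about their computational cost. Our proofs use $L \geq 1$ and exponential moments, so extinction and heavy-tailed displacements need further work. We also do not know whether two consecutive generations suffice when $d=1$, or whether a single generation suffices in any dimension.

\begin{thebibliography}{99}

\bibitem[A\"id\'ekon(2013)]{Aidekon-2013}
E.~A\"id\'ekon. Convergence in law of the minimum of a branching random walk. \emph{Annals of Probability}, 41:1362--1426, 2013.

\bibitem[Bramson(1978)]{Bramson-1978}
M.~Bramson. Minimal displacement of branching random walk. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 45:89--108, 1978.

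\bibitem[Braunsteins et~al.(2025)]{Braunsteins-2025}
P.~Braunsteins, S.~Hautphenne, and J.~Kerlidis. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389, 2025.

\bibitem[Carmona and Hu(2002)]{Carmona-2002}
P.~Carmona and Y.~Hu. On the partition function of a directed polymer in a Gaussian random environment. \emph{Probability Theory and Related Fields}, 124:431--457, 2002.

\bibitem[Comets et~al.(2003)]{Comets-2003}
F.~Comets, T.~Shiga, and N.~Yoshida. Directed polymers in a random environment: path localization and strong disorder. \emph{Bernoulli}, 9:705--723, 2003.

\bibitem[Derrida and Spohn(1988)]{Derrida-1988}
B.~Derrida and H.~Spohn. Polymers on disordered trees, spin glasses, and traveling waves. \emph{Journal of Statistical Physics}, 51:817--840, 1988.

\bibitem[Francisci and Vidyashankar(2024)]{Francisci-2024}
G.~Francisci and A.~N. Vidyashankar. Functional limit laws for the intensity measure of point processes and applications. arXiv preprint, February 2024.

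\bibitem[Guttorp(1991)]{Guttorp-1991}
P.~Guttorp. \emph{Statistical Inference for Branching Processes}. Wiley, 1991.

\bibitem[Hammer et~al.(2019)]{Hammer-2019}
M.~Hammer, R.~H\"opfner, and T.~Berg. Ergodic branching diffusions with immigration: properties of invariant occupation measure, identification of particles under high-frequency observation, and estimation of the diffusion coefficient at nonparametric rates. arXiv preprint, 2019.

\bibitem[Heyde(1974)]{Heyde-1974}
C.~C. Heyde. On estimating the variance of the offspring distribution in a simple branching process. \emph{Advances in Applied Probability}, 6:421--433, 1974.

\bibitem[Kahane and Peyri\`ere(1976)]{Kahane-1976}
J.-P. Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Advances in Mathematics}, 22:131--145, 1976.

\bibitem[Lockhart(1982)]{Lockhart-1982}
R.~Lockhart. On the non-existence of consistent estimates in Galton-Watson processes. \emph{Journal of Applied Probability}, 19:842--846, 1982.

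\bibitem[Maaouia and Touati(2005)]{Maaouia-2005}
F.~Maaouia and A.~Touati. Identification of multitype branching processes. \emph{Annals of Statistics}, 33:2655--2694, 2005.

\bibitem[Madaule(2017)]{Madaule-2017}
T.~Madaule. Convergence in law for the branching random walk seen from its tip. \emph{Journal of Theoretical Probability}, 30:27--63, 2017. arXiv:1107.2543.

\bibitem[Shiryaev(1996)]{Shiryaev-1996}
A.~N. Shiryaev. \emph{Probability}. Springer, second edition, 1996.

\bibitem[Tsybakov(2009)]{Tsybakov-2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
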